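\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\P{\mathcal{P}}
\def\S{\mathfrak{S}}
\def\T{\mathfrak{T}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\re}{\mathrm{Re}}
\newcommand{\e}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Local lower bounds on almost affine characteristics of quantum systems: symmetry in place of commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov's local lower bounds for a nonnegative locally almost affine function compare its values at two commuting states. We extend them to non-commuting states, with dimension-free remainders, for functions invariant under suitable groups of reflections. For a function without this symmetry the bounds apply to its supremum over an orbit, and they can fail for the function itself. Applications include semicontinuity bounds with optimal main term for the quantum conditional mutual information and the relative entropy of entanglement, with an energy constraint on only one of the two states.
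\end{abstract}

\tableofcontents

\section{Introduction}

Let $f$ be a function on the set $\S(\H)$ of quantum states with values in $[0,+\infty]$. A local lower bound on $f$ at a state $\rho$ is an estimate from below for
$$
L_f(\rho\,|\,\e)=\inf\left\{f(\sigma)\,|\,\sigma\in\S(\H),\ \tfrac12\|\rho-\sigma\|_1\le\e\right\}.
$$
It is called \emph{faithful} if it converges to $f(\rho)$ as $\e\to0$.

Many entropic characteristics are concave up to an error $a_f$ and convex up to an error $b_f$. Such functions are called locally almost affine (LAA). The basic lemma of Shirokov's article \cite{LLB} says that a nonnegative LAA function with $f(\rho)<+\infty$ obeys
\begin{equation}\label{old}
f(\sigma)\ge f(\rho)-\tilde f(\rho\wedge\e I)-D_f(\e)-a_f^{\uparrow}(\e)
\end{equation}
whenever $\frac12\|\rho-\sigma\|_1\le\e$ and $\sigma$ \emph{commutes} with $\rho$ (the notation is explained in Section 2). A second part of that lemma allows $f(\rho)=+\infty$. Later, in \cite[Lemmas 2 and 3]{ADV}, the remainder was reduced, but the two states are still required to commute or to have close representing measures. The same restriction appears in \cite{LCB}. Hence these results bound $L_f$ itself only if a separate argument, such as the Mirsky inequality for the entropy, reduces the problem to the quasi-classical case.

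For arbitrary pairs of states there are uniform continuity bounds of Alicki--Fannes--Winter type \cite{AF,W}; for the conditional entropy with a finite-dimensional first system the sharp bound was found in \cite{B+}. The energy-constrained bounds of \cite{W,CHI,AFW+,MP} constrain both states, so they do not apply to a whole neighbourhood of $\rho$.

In this article we show that a symmetry of the function can replace commutativity of the states. For a nonnegative LAA function $f$ we prove the following.
\begin{itemize}
\item Let $f$ be invariant under the sign changes of the vectors of an eigenbasis of $\rho$ (for a product basis, local sign changes suffice). Then both parts of the basic lemma of \cite{LLB} hold for \emph{all} states $\sigma$, with an extra remainder $O(\e\ln(1/\e))$ (Theorem 1). If also $\inf f=0$ and $f(\rho)<+\infty$, then our bound determines $L_f(\rho\,|\,\e)$ up to a vanishing term that depends only on $\e$, $a_f$ and $b_f$ (Corollary 1).
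\item Let $f$ be invariant under the reflections $\sum_k\pm P_k$, where $\{P_k\}$ is any orthogonal resolution of the identity. Then there is a bound valid for \emph{all} $\rho$ with $f(\rho)<+\infty$ and \emph{all} $\sigma$, whose main term depends on $\rho$ only through the numbers $\Tr P_k\rho$. Its remainder is $D_f(\e)+O(\e)$ (Theorem 2).
\end{itemize}
The theorems are stated without any invariance assumption, in terms of the extreme values of $f$ on orbits. In this form Theorem 1 covers every commuting pair, although for such pairs the remainders in \cite{LLB,ADV} are smaller. Example 1 shows that the passage to orbits cannot be omitted.

Invariance under local unitaries is enough for Theorem 2. For instance, if $H$ is a Hamiltonian of a system $A$ satisfying the Gibbs condition, then
\begin{equation}\label{intro}
I(A\!:\!B|C)_\rho-I(A\!:\!B|C)_\sigma\le 2\e F_H(E/\e)+2g(\e)+6\e\ln2
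\end{equation}
for any states with $\frac12\|\rho-\sigma\|_1\le\e$ and $\Tr H\rho_A\le E$. Apart from its last term, (\ref{intro}) is the bound obtained in \cite{LCB} for commuting states.

\section{Preliminaries}

\subsection{Locally almost affine functions}

Throughout, $\H$ is a separable Hilbert space and $\T_+(\H)$ is the cone of positive trace-class operators. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $[X]_\pm$ for the positive and negative parts of a Hermitian operator, and $\re X=\frac12(X+X^*)$. As in \cite{LLB}, $\rho\wedge\e I=\rho-[\rho-\e I]_+$. Further, $S$ is the von Neumann entropy, $\eta(x)=-x\ln x$, $h_2(p)=\eta(p)+\eta(1-p)$ and $g(x)=(1+x)h_2(x/(1+x))$.

A function $f:\S(\H)\to[0,+\infty]$ is a \emph{nonnegative LAA function} if
\begin{equation}\label{LAA}
pf(\rho)+(1-p)f(\sigma)-a_f(p)\le f(p\rho+(1-p)\sigma)\le pf(\rho)+(1-p)f(\sigma)+b_f(p)
\end{equation}
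for all states and all $p\in(0,1)$, infinite values being allowed. We keep the assumptions of \cite{LLB}: the functions $a_f,b_f$ are continuous on $[0,1]$, vanish at $0$, are symmetric about $\frac12$, and are concave and nondecreasing on $[0,\frac12]$. So they are concave on $[0,1]$.\footnote{A function given on a face of $\S(\H)$ can be extended by $+\infty$. A function given on classical or quantum-classical states can be extended by composing it with the dephasing channel. This covers the domains used in the applications in \cite{LLB}.} Put
$$
\alpha=a_f(\tfrac12),\quad \beta=b_f(\tfrac12),\quad d_f=\alpha+\beta,\quad a_f^\uparrow(\e)=a_f(\min\{\e,\tfrac12\}),
$$
$$
\hat a(x,y)=(x+y)\,a_f\!\left(\frac{x}{x+y}\right),\qquad \hat a(0,0)=0,
$$
and define $b_f^\uparrow$ and $\hat b$ in the same way. The function $\hat a$ is continuous, nonnegative, homogeneous and concave on $\mathbb{R}_+^2$. Hence it is nondecreasing in each variable. Also $\hat a(x,y)\le\alpha(x+y)$. The same applies to $\hat b$ with $\beta$ in place of $\alpha$. Let
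$$
D_f(\e)=\hat a(1,\e)+\hat b(1,\e).
$$
If $a_f+b_f=\nu h_2$, then $D_f=\nu g$ and $d_f=\nu\ln 2$.

We call a positively homogeneous function $\Phi:\T_+(\H)\to[0,+\infty]$ with $\Phi(0)=0$ \emph{admissible} if
\begin{align}
\Phi(\xi)+\Phi(\zeta)&\le\Phi(\xi+\zeta)+\hat a(\Tr\xi,\Tr\zeta),\label{sup}\\
\Phi(\xi+\zeta)&\le\Phi(\xi)+\Phi(\zeta)+\hat b(\Tr\xi,\Tr\zeta)\label{sub}
\end{align}
for all $\xi,\zeta\in\T_+(\H)$. By (\ref{LAA}), the homogeneous extension $\tilde f(\xi)=(\Tr\xi)f(\xi/\Tr\xi)$ is admissible. For $0\le\xi\le\zeta$ inequality (\ref{sup}) gives
\begin{align}
\Phi(\xi)&\le\Phi(\zeta)+\alpha\Tr\zeta,\label{mon}\\
\Phi(\xi)+\Phi(\zeta-\xi)&\le\Phi(\zeta)+a_f(\Tr\xi)\qquad\textrm{if }\ \Tr\zeta\le1.\label{mon+}
\end{align}
Thus the set on which $\Phi$ is finite is a convex cone, and it contains every positive operator dominated by one of its elements. If $\dim\H<+\infty$ and $\Phi$ is finite, then (\ref{mon}) with $\zeta=I$ shows that $\Phi$ is bounded on $\S(\H)$.

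\subsection{Reflections}

A \emph{reflection} is a self-adjoint unitary operator $U$. It defines the pinching $\Pi_U(X)=\frac12(X+UXU)$. If $\Phi$ is admissible and $\Phi(U\xi U)=\Phi(\xi)$ for all $\xi$, then (\ref{sup}) and (\ref{sub}) give
\begin{equation}\label{pinch}
\Phi(\xi)-\alpha\Tr\xi\le\Phi(\Pi_U(\xi))\le\Phi(\xi)+\beta\Tr\xi.
\end{equation}

An \emph{$m$-frame} is a collection of $m$ mutually commuting orthogonal resolutions of the identity $\{P^j_k\}_{k\in\mathbb{N}}$, $j=1,\dots,m$ (zero projectors are allowed). Its \emph{blocks} are the projectors $P^1_{k_1}\cdots P^m_{k_m}$. For $J\subseteq\mathbb{N}$ let $P^j_J=\sum_{k\in J}P^j_k$. The products $P^1_{J_1}\cdots P^m_{J_m}$ are called \emph{boxes}. The reflections $2P^j_J-I$ generate an abelian group $G$. There are two main examples:
\begin{itemize}
\item $m=1$, and the $P_k^1$ are the projectors on the vectors of an orthonormal basis;
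\item $\H=\H_{A_1\dots A_n}$, and the $P^j_k$ are the projectors on the vectors of an orthonormal basis of $\H_{A_j}$, tensored with the identity. Here $G$ consists of local unitaries.
\end{itemize}

For a given frame put
$$
f^*(\rho)=\sup_{U\in G}f(U\rho U),\qquad f_*(\rho)=\inf_{U\in G}f(U\rho U),
$$
and let $\tilde f^*,\tilde f_*$ be the homogeneous extensions. \emph{Both $f^*(\rho)$ and $f_*(\rho)$ equal $f(\rho)$ if $f$ is $G$-invariant, and also if $\rho$ commutes with the blocks.} For a finite subgroup $G'\subseteq G$ the function
\begin{equation}\label{av}
\Phi(\xi)=\frac1{|G'|}\sum_{U\in G'}\tilde f(U\xi U)
\end{equation}
is admissible and $G'$-invariant. It lies between $\tilde f_*$ and $\tilde f^*$, and it agrees with $\tilde f$ on operators commuting with $G'$.

\section{Basic lemmas}

For commuting states one has $[\rho-\sigma]_+\le\rho$. The proof of (\ref{old}) rests on this inequality, and it fails in general. We use two substitutes for it. The first keeps the Jordan decomposition inside the region where an admissible function is finite.

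\begin{lemma}\label{jordan}
Let $\rho,\sigma\in\T_+(\H)$ and $\delta>0$. There are positive operators $\xi_\pm$, dominated by a multiple of $\rho+\sigma$, such that $\rho-\sigma=\xi_+-\xi_-$ and $\Tr\xi_\pm\le\Tr[\rho-\sigma]_\pm+\delta$.
\end{lemma}

\begin{proof}
Put $X=\rho-\sigma$ and $\omega=\rho+\sigma$. Let $R$ be the spectral projector of $\omega$ for $[r,+\infty)$, where $r>0$, and let $R^\perp=I-R$. For $\zeta\ge0$ and $s>0$ we have
$$
\pm(R\zeta R^\perp+R^\perp\zeta R)\le sR\zeta R+s^{-1}R^\perp\zeta R^\perp.
$$
Using this for $\zeta=\rho$ and $\zeta=\sigma$, together with $R^\perp XR^\perp\le R^\perp\omega$, we get
$$
X\le\xi_+:=[RXR]_++sR\omega+(1+s^{-1})R^\perp\omega.
$$
Since $R\le\omega/r$, both $\xi_+$ and $\xi_-:=\xi_+-X$ are dominated by a multiple of $\omega$. We have $\Tr[RXR]_+\le\Tr[X]_+$. Choosing first $s$ and then $r$ small enough gives $\Tr\xi_+\le\Tr[X]_++\delta$. Subtracting $\Tr X$ gives the bound for $\xi_-$.
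\end{proof}

The second substitute bounds $\rho-\sigma$ by a symmetrized product with $\rho$, without any loss in the trace.

\begin{lemma}\label{effect}
Let $\rho$ and $\sigma$ be positive operators on a finite-dimensional space. There is an operator $M$ such that
$$
0\le M\le I,\qquad \Tr M\rho=\Tr[\rho-\sigma]_+,\qquad \rho-\sigma\le\re(M\rho).
$$
\end{lemma}

\begin{proof}
Put $X=\rho-\sigma$ and $\epsilon=\Tr[X]_+$, so that $\epsilon\le\Tr\rho$. The operators $\re(M\rho)$ with $0\le M\le I$ and $\Tr M\rho=\epsilon$ form a nonempty compact convex set. We must show that it meets the closed convex set $\{Y\,|\,Y\ge X\}$. A functional $Y\mapsto\Tr NY$ is bounded below on the latter set only if $N\ge0$. So, by the separation theorem, it is enough to find for each $N\ge0$ an operator $M$ of the above kind with $\Tr NX\le\Tr N\re(M\rho)$.

Let $N=\sum_i\mu_i|\psi_i\rangle\langle\psi_i|$, where $\{\psi_i\}$ is an orthonormal basis and $\mu_1\ge\mu_2\ge\dots\ge0$. Choose an index $k$ and $x\in[0,1]$ such that
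$$
M=\sum_{i<k}|\psi_i\rangle\langle\psi_i|+x|\psi_k\rangle\langle\psi_k|
$$
satisfies $\Tr M\rho=\epsilon$. Then $N':=[N-\mu_kI]_+=(N-\mu_kI)M$ and $0\le N-N'\le\mu_kI$. Since $X\le\rho$ and $[N,M]=0$,
$$
\Tr NX=\Tr(N-N')X+\Tr N'X\le\mu_k\epsilon+\Tr N'\rho=\Tr NM\rho=\Tr N\re(M\rho).
$$
This proves the lemma.
\end{proof}

The next lemma inserts pinchings into the Alicki--Fannes--Winter argument \cite{AF,W}. They act on the two small parts of $\rho-\sigma$ and not on the states. For this reason each of them costs only $d_f\e$.

\begin{lemma}\label{core}
Let $\Phi$ be an admissible function invariant under reflections $U_1,\dots,U_l$, and let $\Pi=\Pi_{U_l}\circ\dots\circ\Pi_{U_1}$. Let $\rho,\sigma\in\T_+(\H)$ have trace at most $1$, with $\Phi(\rho),\Phi(\sigma)<+\infty$ and $\Tr[\rho-\sigma]_\pm\le\e$. If $\,\Pi(\rho-\sigma)\le V-W$ for some $V,W\in\T_+(\H)$, then
$$
\Phi(\rho)+\Phi(W)\le\Phi(\sigma)+\Phi(V)+D_f(\e)+d_f\big((l+1)\e+\Tr V\big)+\hat a(\e,\Tr W).
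$$
\end{lemma}

\begin{proof}
Fix $\e'>\e$ and take $\xi_\pm$ from Lemma \ref{jordan} with $\Tr\xi_\pm\le\e'$. Then $\Phi(\xi_\pm)<+\infty$. The identity $\rho+\xi_-=\sigma+\xi_+$ and (\ref{sup}), (\ref{sub}) give
$$
\Phi(\rho)-\Phi(\sigma)\le\Phi(\xi_+)-\Phi(\xi_-)+D_f(\e').
$$
Applying (\ref{pinch}) $l$ times to each of $\xi_\pm$, we see that $\Phi(\Pi(\xi_\pm))$ are finite and
$$
\Phi(\xi_+)-\Phi(\xi_-)\le\Phi(\Pi(\xi_+))-\Phi(\Pi(\xi_-))+ld_f\e'.
$$
By hypothesis $\Pi(\xi_+)+W\le\Pi(\xi_-)+V$. Using (\ref{sup}), (\ref{mon}) and (\ref{sub}) in this order, we obtain
$$
\Phi(\Pi(\xi_+))+\Phi(W)\le\Phi(\Pi(\xi_-))+\Phi(V)+\hat a(\e',\Tr W)+d_f(\e'+\Tr V).
$$
It remains to add the three inequalities and let $\e'\to\e$.
\end{proof}

A complete dephasing in dimension $n$ needs about $\log_2n$ reflections, so Lemma \ref{core} alone would give a dimension-dependent remainder. Lemma \ref{effect} lets us choose the reflections so that their costs decrease geometrically. The repeated averaging below is in the spirit of Dixmier's averaging procedure and of paving arguments for matrices. Put
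\begin{equation}\label{Theta}
\Theta_f(\e)=D_f(\e)+d_f\,\e\,\big(9+\log_2(1/\e)\big),\qquad\e\in(0,1].
\end{equation}

\begin{lemma}\label{fd}
Let $\K$ be a finite-dimensional space and $G'$ a finite group of reflections on $\K$. Assume that $\P(X)=|G'|^{-1}\sum_{U\in G'}UXU$ equals $\sum_iR_iXR_i$ for an orthogonal resolution of the identity $\{R_i\}$. Let $\Phi$ be a finite $G'$-invariant admissible function on $\T_+(\K)$. Let $\rho=\sum_i\lambda_iR_i$ and $\sigma$ be positive operators of trace at most $1$ with $\Tr[\rho-\sigma]_\pm\le\e$, where $\e\in(0,1]$. Then there is an operator $\tau=\P(\tau)$ such that
$$
0\le\tau\le\rho,\qquad\Tr\tau=\Tr[\rho-\sigma]_+,\qquad\Phi(\rho)\le\Phi(\sigma)+\Phi(\tau)+\Theta_f(\e).
$$
\end{lemma}

\begin{proof}
Take $M$ from Lemma \ref{effect} and put
$$
\tau=\P(M)\rho,\qquad Z_0=(M-\P(M))\sqrt\rho.
$$
The operator $\P(M)$ commutes with $\rho$. Hence $\tau=\P(\tau)$, $0\le\tau\le\rho$ and $\Tr\tau=\Tr M\rho=\Tr[\rho-\sigma]_+$. Since $\P$ is an orthogonal projection for the Hilbert--Schmidt product and $Z_0=M\sqrt\rho-\P(M\sqrt\rho)$, we have
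$$
\P(Z_0)=0,\qquad\|Z_0\|_2^2\le\Tr M^2\rho\le\e,\qquad\rho-\sigma\le\tau+\re(Z_0\sqrt\rho).
$$

If $\P(Z)=0$, then the mean over $U\in G'$ of
$$
\|\Pi_U(Z)\|_2^2=\tfrac12\|Z\|_2^2+\tfrac12\Tr Z^*UZU
$$
is $\frac12\|Z\|_2^2$. Also $\P\circ\Pi_U=\P$. So we can choose $U_1,U_2,\ldots\in G'$ successively in such a way that $Z_k:=\Pi_{U_k}(Z_{k-1})$ satisfies $\P(Z_k)=0$ and $\|Z_k\|_2^2\le2^{-k}\e$. Let $Y_k=\re(Z_k\sqrt\rho)$. Then $Y_k=\Pi_{U_k}(Y_{k-1})$, $\Tr Y_k=0$ and $\|Y_k\|_1\le\|Z_k\|_2$. Therefore
$$
\Tr[Y_k]_\pm\le y_k:=\tfrac12\sqrt{2^{-k}\e}.
$$

Put $\Lambda_k=\Phi([Y_k]_+)-\Phi([Y_k]_-)$. For $U=U_{k+1}$ we have
$$
\Pi_U([Y_k]_+)+[Y_{k+1}]_-=\Pi_U([Y_k]_-)+[Y_{k+1}]_+.
$$
Using (\ref{pinch}), and then applying (\ref{sup}) and (\ref{sub}) to this identity, we get
$$
\Lambda_k\le\Phi(\Pi_U([Y_k]_+))-\Phi(\Pi_U([Y_k]_-))+d_fy_k\le\Lambda_{k+1}+d_f(2y_k+y_{k+1}).
$$
Since $\Phi$ is bounded on $\S(\K)$, $\Lambda_k\to0$. Summation over $k\ge l$ gives
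$$
\Lambda_l\le\frac{2+2^{-1/2}}{1-2^{-1/2}}\,d_fy_l\le10\,d_fy_l.
$$

Now let $\Pi=\Pi_{U_l}\circ\dots\circ\Pi_{U_1}$. Then $\Pi(\rho-\sigma)\le\tau+Y_l$. Apply Lemma \ref{core} with $V=\tau+[Y_l]_+$ and $W=[Y_l]_-$. Since $\Phi(V)\le\Phi(\tau)+\Phi([Y_l]_+)+\beta(\e+y_l)$ and $\hat a(\e,y_l)\le\alpha(\e+y_l)$, we obtain
\begin{align*}
\Phi(\rho)-\Phi(\sigma)-\Phi(\tau)&\le D_f(\e)+\Lambda_l+d_f\big((l+3)\e+2y_l\big)\\
&\le D_f(\e)+d_f\big((l+3)\e+12y_l\big).
\end{align*}
For $l=\lceil\log_2(1/\e)\rceil+2$ we have $y_l\le\e/4$, and the last expression is at most $\Theta_f(\e)$.
\end{proof}

\section{General results}

In this section $f$ is a nonnegative LAA function on $\S(\H)$, an $m$-frame is fixed, and $\e\in(0,1]$.

\subsection{States adapted to the frame}

We say that a state $\rho$ is \emph{adapted} to the frame if all the blocks have finite rank and $\rho$ acts on each block as a scalar. Every state is adapted to the $1$-frame given by any of its eigenbases. For an adapted state let $\mathcal{T}(\rho\,|\,\e)$ be the set of all operators $\tau$ that commute with the blocks and satisfy $0\le\tau\le\rho$ and $\Tr\tau\le\e$. These operators commute with $\rho$. Put
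$$
T_f(\rho\,|\,\e)=\sup_{\tau\in\mathcal{T}(\rho|\e)}\tilde f(\tau),\qquad K_f(\rho\,|\,\e)=\inf_{\tau\in\mathcal{T}(\rho|\e)}\tilde f(\rho-\tau).
$$

\begin{theorem}\label{T1}
Let $\rho$ be a state adapted to the frame, $\sigma$ an arbitrary state with $\frac12\|\rho-\sigma\|_1\le\e$, and $\Theta_f$ the function defined in (\ref{Theta}).

\smallskip\noindent
{\rm A)} If $f(\rho)<+\infty$, then
\begin{align}
f^*(\sigma)&\ge f(\rho)-T_f(\rho\,|\,\e)-\Theta_f(\e)\label{1A}\\
&\ge f(\rho)-\tilde f(\rho\wedge\e I)-\Theta_f(\e)-a_f^\uparrow(\e).\label{1A+}
\end{align}
{\rm B)} For any value $f(\rho)\le+\infty$ and any $\e'>\e$,
\begin{align}
f^*(\sigma)&\ge K_f(\rho\,|\,\e')-\Theta_f(\e)-a_f^\uparrow(\e),\label{1B}\\
f^*(\sigma)&\ge\tilde f([\rho-\e I]_+)-\Theta_f(\e)-a_f^\uparrow(\e)-a_f(1-r_\e),\label{1B+}
\end{align}
where $r_\e=\Tr[\rho-\e I]_+$.

\smallskip
If $f$ is $G$-invariant, then the right-hand sides are lower bounds on $L_f(\rho\,|\,\e)$.
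\end{theorem}

\begin{remark}
If $[\rho,\sigma]=0$, we may take the frame given by a common eigenbasis, and then $f^*(\sigma)=f(\sigma)$ for every $f$. So (\ref{1A+}) and (\ref{1B+}) become the two inequalities of the basic lemma of \cite{LLB}, with $\Theta_f$ in place of $D_f$. If $a_f+b_f=\nu h_2$, then $\Theta_f(\e)=\nu g(\e)+\nu\e\ln(512/\e)$ has the same order as $D_f(\e)$. For rank-one blocks the main term in (\ref{1A}) is the one obtained for commuting states in \cite[Lemma 1]{LCB} and \cite[Lemma 2]{ADV}. The remainders do not depend on $m$.
\end{remark}

\begin{proof}
We may assume that $f^*(\sigma)<+\infty$. Let $J_n=\{1,\dots,n\}$ and
$$
Q_n=P^1_{J_n}\cdots P^m_{J_n},\qquad\rho_n=Q_n\rho,\qquad\sigma_n=Q_n\sigma Q_n,\qquad t_n=1-\Tr\rho_n.
$$
The projectors $Q_n$ have finite rank and increase to $I$. Let $G_n$ be the finite group generated by the reflections $2P^j_J-I$ with $J\subseteq J_n$. Let $\Phi_n$ be the average (\ref{av}) over $G_n$.

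\emph{Step 1.} Let $\Pi$ be the composition of the pinchings by the $m$ reflections $2P^j_{J_n}-I$. Then $\Pi(\sigma_n)=\sigma_n\le\Pi(\sigma)$. So $\Phi_n(\sigma_n)<+\infty$ by (\ref{pinch}) and (\ref{mon}). Apply Lemma \ref{core} to the pair $(\sigma_n,\sigma)$ with $V=W=0$ and with $\|\sigma_n-\sigma\|_1$ in the role of $\e$. It gives
\begin{equation}\label{s1}
\Phi_n(\sigma_n)\le f^*(\sigma)+o(1),\qquad n\to+\infty.
\end{equation}

\emph{Step 2.} Let $\K_n$ be the set of vectors $v\in Q_n\H$ with $\Phi_n(|v\rangle\langle v|)<+\infty$. It is a subspace, since $|u+v\rangle\langle u+v|\le2|u\rangle\langle u|+2|v\rangle\langle v|$, and $\Phi_n$ is finite on $\T_+(\K_n)$. This subspace is $G_n$-invariant. Hence its projector $R_n\le Q_n$ commutes with all the blocks and with $\rho$. Moreover $\supp\sigma_n\subseteq\K_n$. It follows that $R_n\rho-\sigma_n=R_n(\rho-\sigma)R_n$, so that $\Tr[R_n\rho-\sigma_n]_\pm\le\e$. It also follows that
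\begin{equation}\label{s2}
\Tr(Q_n-R_n)\rho+\Tr[R_n\rho-\sigma_n]_+=\Tr[\rho_n-\sigma_n]_+\le\e.
\end{equation}

Any two distinct blocks under $Q_n$ get opposite signs from some element of $G_n$. So on $\K_n$ the average over $G_n$ is the pinching by the blocks, and Lemma \ref{fd} applies to the pair $(R_n\rho,\sigma_n)$. By that lemma and (\ref{s1}), there is an operator $\tau_n$ commuting with the blocks such that $0\le\tau_n\le R_n\rho$, $\Tr\tau_n=\Tr[R_n\rho-\sigma_n]_+$ and
\begin{equation}\label{s3}
\tilde f(R_n\rho)\le\tilde f(\tau_n)+f^*(\sigma)+\Theta_f(\e)+o(1).
\end{equation}
All the terms here are finite. (If $R_n=0$, take $\tau_n=0$.)

\smallskip
A) If $f(\rho)<+\infty$, then $\Phi_n(\rho_n)=\tilde f(\rho_n)<+\infty$, and hence $R_n\rho=\rho_n$. By (\ref{sub}),
$$
f(\rho)\le\tilde f(\rho_n)+\tilde f(\rho-\rho_n)+b_f(t_n).
$$
The operator $\frac{\e}{\e+t_n}(\tau_n+\rho-\rho_n)$ lies in $\mathcal{T}(\rho\,|\,\e)$. So by (\ref{sup}),
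$$
\tilde f(\tau_n)+\tilde f(\rho-\rho_n)\le(1+t_n/\e)\,T_f(\rho\,|\,\e)+\hat a(\e,t_n).
$$
Combining these two inequalities with (\ref{s3}) and letting $n\to+\infty$, we get (\ref{1A}).

The passage to (\ref{1A+}) is as in \cite{LLB}. Each $\tau\in\mathcal{T}(\rho\,|\,\e)$ commutes with $\rho$ and is dominated by both $\rho$ and $\e I$. Hence $\tau\le\rho\wedge\e I$, and (\ref{mon+}) gives $\tilde f(\tau)\le\tilde f(\rho\wedge\e I)+a_f^\uparrow(\e)$.

\smallskip
B) Put $\omega_n=R_n\rho-\tau_n$. By (\ref{mon+}) and (\ref{s3}),
$$
\tilde f(\omega_n)\le f^*(\sigma)+\Theta_f(\e)+a_f^\uparrow(\e)+o(1).
$$
The operator $\omega_n$ commutes with the blocks and satisfies $0\le\omega_n\le\rho_n$. By (\ref{s2}), $\Tr(\rho_n-\omega_n)\le\e$. So $\rho-\omega_n\in\mathcal{T}(\rho\,|\,\e')$ for large $n$, which proves (\ref{1B}).

Further, $\omega_n$ commutes with $\rho_n$ and $\omega_n\ge\rho_n-\e I$. Hence $\omega_n\ge[\rho_n-\e I]_+=[\rho-\e I]_+$ for large $n$. Now (\ref{mon+}) gives $\tilde f([\rho-\e I]_+)\le\tilde f(\omega_n)+a_f(r_\e)$, and (\ref{1B+}) follows.
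\end{proof}

\subsection{Arbitrary states}

Now the blocks may have any rank, and $\rho$ need not be related to the frame. For $\rho\in\T_+(\H)$ and $x\ge0$ put
$$
C_f(\rho\,|\,\e)=\sup\left\{\tilde f(\tau)\,\Big|\,\tau\in\T_+(\H),\ \Tr\tau\le\e,\ \Tr P^j_k\tau\le\Tr P^j_k\rho\ \ \forall j,k\right\},
$$
$$
\Gamma_f(x)=D_f(x)+(m+2)\,d_f\,x.
$$

\begin{theorem}\label{T2}
Let $\rho$ and $\sigma$ be arbitrary states with $\frac12\|\rho-\sigma\|_1\le\e$.

\smallskip\noindent
{\rm A)} If $f^*(\rho)<+\infty$, then
\begin{equation}\label{2A}
f^*(\sigma)\ge f_*(\rho)-C_f(\rho\,|\,\e)-\Gamma_f(\e).
\end{equation}
{\rm B)} If $Q$ is a box with $\tilde f^*(Q\rho Q)<+\infty$ and $t=1-\Tr Q\rho$, then
\begin{equation}\label{2B}
f^*(\sigma)\ge\tilde f_*(Q\rho Q)-C_f(Q\rho Q\,|\,\e)-\Gamma_f(\e+2\sqrt t).
\end{equation}

If $f$ is $G$-invariant, then all the stars can be dropped, and the right-hand sides are lower bounds on $L_f(\rho\,|\,\e)$.
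\end{theorem}

\begin{remark}
For $m=1$ the proof uses a single reflection, which depends on $\sigma$. It separates the blocks on which $[\rho-\sigma]_+$ has more weight than $\rho$ from the other blocks. On the former we bound $\rho-\sigma$ by $\rho$, and on the latter by $[\rho-\sigma]_+$.
\end{remark}

\begin{proof}
Part A is the case $Q=I$ of part B. Let $Q=P^1_{I_1}\cdots P^m_{I_m}$, $\rho'=Q\rho Q$ and $\Delta=[\rho-\sigma]_+$. We may assume that $f^*(\sigma)<+\infty$.

Among the boxes $R=P^1_{J_1}\cdots P^m_{J_m}$ with $J_j\subseteq I_j$ choose one that minimizes $\Tr R(\Delta-\rho)$. A minimizer exists. Indeed, this quantity is the sum over $J_1\times\dots\times J_m$ of an absolutely summable array, so it is continuous on the compact space $\prod_j\{0,1\}^{I_j}$. Comparing $R$ with $Q$, and with the box obtained by deleting $k$ from $J_j$, we get
\begin{equation}\label{min}
\Tr R(\Delta-\rho)\le\Tr Q(\Delta-\rho),\qquad\Tr P^j_kR(\Delta-\rho)\le0\quad\forall j,k.
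\end{equation}
(If $k\notin J_j$, then $P^j_kR=0$.)

Let $U_j=2P^j_{J_j}-I$ and $\Pi=\Pi_{U_m}\circ\dots\circ\Pi_{U_1}$. This is the pinching by a family of orthogonal projectors, one of which is $R$. Since $R\rho'R=R\rho R$, the operator
$$
\tau=R\Delta R+\big(\Pi(\rho')-R\rho R\big)
$$
is positive. It commutes with $U_1,\dots,U_m$. Since $\Pi(\sigma)\ge R\sigma R$,
$$
\Pi(\rho'-\sigma)\le R(\rho-\sigma)R+\Pi(\rho')-R\rho R\le\tau.
$$
By (\ref{min}),
\begin{gather*}
\Tr\tau=\Tr Q\rho+\Tr R(\Delta-\rho)\le\Tr Q\Delta\le\e,\\
\Tr P^j_k\tau=\Tr P^j_k\rho'+\Tr P^j_kR(\Delta-\rho)\le\Tr P^j_k\rho'.
\end{gather*}
So $\tilde f(\tau)\le C_f(\rho'\,|\,\e)$.

Next, $\rho-\rho'=(I-Q)\rho+Q\rho(I-Q)$, and each summand has trace norm at most $\sqrt t$ by the Cauchy--Schwarz inequality. Hence $\Tr[\rho'-\sigma]_\pm\le\e+2\sqrt t$. Let $\Phi$ be the average (\ref{av}) over the group generated by $U_1,\dots,U_m$. It is finite at $\rho'$ and $\sigma$, and $\Phi(\tau)=\tilde f(\tau)$. Lemma \ref{core} with $V=\tau$ and $W=0$ gives
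$$
\tilde f_*(\rho')\le\Phi(\rho')\le\Phi(\sigma)+\tilde f(\tau)+\Gamma_f(\e+2\sqrt t).
$$
Since $\Phi(\sigma)\le f^*(\sigma)$, this proves (\ref{2B}).
\end{proof}

\subsection{Accuracy of the bounds and the role of the symmetry}

The main terms in Theorems \ref{T1} and \ref{T2} are optimal in the following sense.

\begin{corollary}\label{two}
Let $f$ be $G$-invariant and $\inf f=0$.

\smallskip\noindent
{\rm A)} If $\rho$ is adapted to the frame and $f(\rho)<+\infty$, then
$$
T_f(\rho\,|\,\e)-a_f^\uparrow(\e)-b_f^\uparrow(\e)\le f(\rho)-L_f(\rho\,|\,\e)\le T_f(\rho\,|\,\e)+\Theta_f(\e).
$$
{\rm B)} If $\rho$ is adapted to the frame and $\e'>\e$, then
$$
K_f(\rho\,|\,\e')-\Theta_f(\e)-a_f^\uparrow(\e)\le L_f(\rho\,|\,\e)\le K_f(\rho\,|\,\e)+b_f^\uparrow(\e).
$$
{\rm C)} Let $m=1$, let $\rho$ be any state, and let $\S_\rho$ be the set of states $\varrho$ with $\Tr P^1_k\varrho=\Tr P^1_k\rho$ for all $k$. If $f$ is finite on $\S_\rho$, then
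$$
C_f(\rho\,|\,\e)-a_f^\uparrow(\e)-b_f^\uparrow(\e)\le\sup_{\varrho\in\S_\rho}\big[f(\varrho)-L_f(\varrho\,|\,\e)\big]\le C_f(\rho\,|\,\e)+\Gamma_f(\e).
$$
\end{corollary}

\begin{proof}
In each part one inequality is contained in Theorem \ref{T1} or Theorem \ref{T2}. To prove the other one, let $\varrho$ and $\gamma$ be states, and let $0\le\tau\le\varrho$ with $\Tr\tau\le\e$. The state $\sigma=\varrho-\tau+(\Tr\tau)\gamma$ satisfies $\frac12\|\varrho-\sigma\|_1\le\e$. By (\ref{sub}) and (\ref{mon+}),
\begin{equation}\label{test}
f(\sigma)\le\tilde f(\varrho-\tau)+\e f(\gamma)+b_f^\uparrow(\e),\qquad\tilde f(\varrho-\tau)+\tilde f(\tau)\le f(\varrho)+a_f^\uparrow(\e).
\end{equation}
Here $f(\gamma)$ can be made arbitrarily small. Taking $\varrho=\rho$ and optimizing over $\tau\in\mathcal{T}(\rho\,|\,\e)$ proves A and B. For C, take any $\tau$ allowed in the definition of $C_f(\rho\,|\,\e)$ and apply (\ref{test}) to the state
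$$
\varrho=\tau+\sum_{k:\,\Tr P^1_k\rho>0}\left(1-\frac{\Tr P^1_k\tau}{\Tr P^1_k\rho}\right)P^1_k\rho P^1_k,
$$
which belongs to $\S_\rho$.
\end{proof}

\begin{example}
For a function that is not $G$-invariant one cannot replace $f^*(\sigma)$ by $f(\sigma)$ in (\ref{1A}) or (\ref{2A}), even if $f$ is affine and lower semicontinuous.

Let $\rho=\sum_{k\ge1}\lambda_k|e_k\rangle\langle e_k|$ have distinct positive eigenvalues, and take the $1$-frame given by the basis $\{e_k\}$. Choose positive numbers $w_k\to+\infty$ with $w_1=1$ and $\sum_kw_k\lambda_k<+\infty$. For $N\ge2$ put
$$
f_N(\varrho)=\langle v_N|\varrho|v_N\rangle+\sum_{k\ne1,N}w_k\langle e_k|\varrho|e_k\rangle,\qquad v_N=e_1+\sqrt{w_N}\,e_N.
$$
These functions coincide on the states commuting with $\rho$. Since $f_N(\varrho)\le2\sum_kw_k\langle e_k|\varrho|e_k\rangle$, we have
$$
T_{f_N}(\rho\,|\,\e)\le C_{f_N}(\rho\,|\,\e)\le2\sum_kw_k\min\{\lambda_k,\e\},
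$$
which tends to $0$ as $\e\to0$ uniformly in $N$. Now let
$$
\sigma_N=\rho+\lambda_1\big(|u_N\rangle\langle u_N|-|e_1\rangle\langle e_1|\big),\qquad u_N=\frac{\sqrt{w_N}\,e_1-e_N}{\sqrt{1+w_N}}.
$$
Then $\frac12\|\rho-\sigma_N\|_1=\lambda_1/\sqrt{1+w_N}\to0$, while $f_N(\sigma_N)=f_N(\rho)-\lambda_1$.

So for general nonnegative LAA functions there is no faithful lower bound on $L_f(\rho\,|\,\e)$ that depends only on $a_f$, $b_f$ and the values of $f$ at states commuting with $\rho$.
\end{example}

\section{Characteristics of quantum systems}

\subsection{Conditional mutual information and relative entropy of entanglement}

Let $f$ be a nonnegative LAA function on $\S(\H_{A_1\dots A_n})$ that is invariant under the local unitaries of the subsystems $A_1,\dots,A_m$ and satisfies
\begin{equation}\label{class}
a_f+b_f=\nu h_2,\qquad f(\rho)\le c\sum_{j=1}^mS(\rho_{A_j})\quad\forall\rho.
\end{equation}
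We have in mind two examples with $m=1$ and $A_1=A$ (see the survey \cite{QC}).
\begin{itemize}
\item The conditional mutual information $I(A\!:\!B|C)$, extended to infinite dimensions as in \cite[Theorem 2]{CMI}. It is lower semicontinuous and at most $2S(\rho_A)$. It equals the supremum of its homogeneous extension at $P\rho P$ over finite-rank projectors $P$ on $\H_A$. Inequalities (\ref{LAA}) hold with $a_f=b_f=h_2$ for finite values \cite{CHI}, and hence in general by letting $P$ increase to the identity. So $c=\nu=2$. A trivial system $C$ gives the mutual information.
\item The relative entropy of entanglement $E_R$ of a system $AB$. It is lower semicontinuous \cite{LS}, is at most $S(\rho_A)$, and satisfies (\ref{LAA}) with $a_f=h_2$ and $b_f=0$. So $c=\nu=1$.
\end{itemize}

A positive operator $H$ satisfies the \emph{Gibbs condition} if $\Tr e^{-sH}<+\infty$ for all $s>0$. We normalize its ground energy to $0$ and write $F_H(E)=\sup\{S(\rho)\,|\,\Tr H\rho\le E\}$. This supremum is finite and attained, and $F_H(E)=o(E)$ as $E\to+\infty$ (see \cite[Section 2]{LLB}).

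\begin{proposition}\label{P1}
Let $f$ be as above, and let $\rho,\sigma$ be states with $\frac12\|\rho-\sigma\|_1\le\e$, where $\e\in(0,1]$.

\smallskip\noindent
{\rm A)} If $S(\rho_{A_j})<+\infty$ for $j\le m$, then
\begin{equation}\label{P1A}
f(\rho)-f(\sigma)\le c\sum_{j=1}^m\tilde S(\rho_{A_j}\wedge\kappa_jI)+\nu g(\e)+\nu(m+2)\e\ln2,
\end{equation}
where $\kappa_j$ is the least positive number with $\Tr(\rho_{A_j}\wedge\kappa_jI)=\e$.

\smallskip\noindent
{\rm B)} Let $H_j$ be operators on $\H_{A_j}$ satisfying the Gibbs condition, and let $H=H_1+\dots+H_m$ on $\H_{A_1\dots A_m}$. If $\sum_j\Tr H_j\rho_{A_j}\le E$, then
\begin{equation}\label{P1B}
f(\rho)-f(\sigma)\le c\,\e F_H(E/\e)+\nu g(\e)+\nu(m+2)\e\ln2.
\end{equation}

Both right-hand sides tend to $0$ as $\e\to0$.
\end{proposition}

\begin{remark}
Inequality (\ref{intro}) is a special case of (\ref{P1B}). For quasi-classical pairs of states, (\ref{P1B}) without its last term is Theorem 2B of \cite{LCB}. For arbitrary pairs and $m=1$, Theorem 1 of \cite{AFW+} has the main term $c\,\e(1+4t)\widehat F_H(E/(\e t)^2)$, where $\widehat F_H\ge F_H$ and $t$ is a free parameter. That theorem needs neither nonnegativity nor invariance of $f$, but it constrains both states and requires $F_H(E)=o(\sqrt E)$.
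\end{remark}

\begin{proof}
A) Use the $m$-frame given by eigenbases of $\rho_{A_1},\dots,\rho_{A_m}$. The function $f$ is $G$-invariant and $f(\rho)<+\infty$. By Theorem \ref{T2}A and (\ref{class}), it suffices to show that $\tilde S(\tau_{A_j})\le\tilde S(\rho_{A_j}\wedge\kappa_jI)$ for each $\tau$ allowed in $C_f(\rho\,|\,\e)$. This is a standard water-filling argument.

Let $\lambda_k$ be the eigenvalues of $\rho_{A_j}$ and $x_k$ the diagonal entries of $\tau_{A_j}$. Then $x_k\le\lambda_k$ and $\sum_kx_k\le\e$. Neither dephasing nor adding a positive operator decreases $\tilde S$. So we may assume that $\tau_{A_j}$ is diagonal and $\sum_kx_k=\e$. Put $z_k=\min\{\lambda_k,\kappa_j\}$. For every $k$, either $z_k=\kappa_j$ or $x_k\le z_k<\kappa_j$. In both cases the concavity of $\eta$ gives
$$
\eta(x_k)-\eta(z_k)\le\eta'(\kappa_j)(x_k-z_k).
$$
The right-hand sides sum to zero, which proves the claim.

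B) The product of the states $\e^{-1}(\rho_{A_j}\wedge\kappa_jI)$ has energy at most $E/\e$. So the sum in (\ref{P1A}) is at most $\e F_H(E/\e)$.

The last claim follows by dominated convergence for (\ref{P1A}), and from $F_H(E)=o(E)$ for (\ref{P1B}).
\end{proof}

\begin{example}
Let $f$ be $I(A\!:\!B)$ or $E_R$, and let $\dim\H_B=+\infty$. Then $f$ equals $cS(\psi_A)$ at a pure state $\psi$ and vanishes at product states. Let $\psi$ purify a state of energy at most $E/\e$ and entropy $F_H(E/\e)$. Let $\sigma$ be a product state of zero energy, and put $\rho=\e\psi+(1-\e)\sigma$. Then $\Tr H\rho_A\le E$, $\frac12\|\rho-\sigma\|_1\le\e$, and by (\ref{LAA})
$$
f(\rho)-f(\sigma)\ge c\,\e F_H(E/\e)-h_2(\e).
$$
So for all $H$, $E$ and $\e$, bound (\ref{P1B}) for these functions is optimal up to $\nu g(\e)+3\nu\e\ln2+h_2(\e)$, a quantity independent of $H$ and $E$.
\end{example}

\subsection{Infinite marginal entropies and the quantum relative entropy}

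Theorem \ref{T2}B can be combined with a truncation, as in Winter's two-step method \cite{W}. No finiteness condition on $f(\rho)$ is then needed.

\begin{proposition}\label{P2}
Let $f$ be a lower semicontinuous $G$-invariant nonnegative LAA function and $\rho$ a state. Let $Q_n$ be boxes such that $t_n=1-\Tr Q_n\rho\to0$ and $f\le c_n<+\infty$ on the states supported by $Q_n$. Then
\begin{equation}\label{faith}
L_f(\rho\,|\,\e)\ge\sup_n\left\{\tilde f(Q_n\rho Q_n)-\e c_n-\Gamma_f(\e+2\sqrt{t_n})\right\},\qquad\e\in(0,1],
\end{equation}
and this bound is faithful.
\end{proposition}

\begin{proof}
An operator allowed in $C_f(Q_n\rho Q_n\,|\,\e)$ is supported by $Q_n$. So this quantity is at most $\e c_n$, and (\ref{faith}) follows from (\ref{2B}). As $\e\to0$, the lower limit of the right-hand side of (\ref{faith}) is at least $\tilde f(Q_n\rho Q_n)-\Gamma_f(2\sqrt{t_n})$ for every $n$. By lower semicontinuity it is therefore at least $f(\rho)$. Since $L_f(\rho\,|\,\e)\le f(\rho)$, the bound is faithful.
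\end{proof}

For $I(A\!:\!B|C)$ and $E_R$ this applies to every state. One takes for $Q_n$ the projector on the first $n$ eigenvectors of $\rho_A$, and $c_n=c\ln n$.

The relative entropy $f=D(\cdot\,\|\,\omega)$ is lower semicontinuous and LAA with $a_f=h_2$ and $b_f=0$ \cite{OP}. It is invariant under sign changes in an eigenbasis of $\omega$. Let $\omega$ have infinite rank and positive eigenvalues $\mu_1\ge\mu_2\ge\dots$, and let $Q_n$ project on the first $n$ eigenvectors. Then Proposition \ref{P2} applies to any $\rho$ with $\supp\rho\subseteq\supp\omega$, with $c_n=-\ln\mu_n$ and $\Gamma_f(x)=g(x)+3x\ln2$. For such $\omega$, the faithfulness of the bound on $L_f$ in \cite[Proposition 3]{LLB} requires $[\rho,\omega]=0$.

\subsection{Quantum perturbations of classical states}

Let $\bar p=\{p_{ijk}\}$ be the distribution of three discrete random variables, and let $\rho=\sum p_{ijk}|ijk\rangle\langle ijk|$ be the corresponding state of $ABC$. For $f=I(A\!:\!B|C)$, let $L^{\rm cl}_f(\bar p\,|\,\e)$ be the infimum of the classical conditional mutual information over distributions on the same alphabets within total variation distance $\e$ of $\bar p$.

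Data processing does not reduce $L_f(\rho\,|\,\e)$ to $L^{\rm cl}_f(\bar p\,|\,\e)$, because dephasing of $C$ can increase $I(A\!:\!B|C)$. Nevertheless the two quantities are close, uniformly in $\bar p$ and in the alphabets.

\begin{proposition}
If $f=I(A\!:\!B|C)$ is finite at the classical state $\rho$, then for all $\e\in(0,1]$
$$
0\le L^{\rm cl}_f(\bar p\,|\,\e)-L_f(\rho\,|\,\e)\le2g(\e)+2h_2(\min\{\e,\tfrac12\})+2\e\ln(512/\e).
$$
\end{proposition}

\begin{proof}
The first inequality holds because classical perturbations are among the quantum ones. The state $\rho$ is adapted to the $3$-frame given by the local bases, and $f$ is $G$-invariant. So (\ref{1A}) gives
$$
L_f(\rho\,|\,\e)\ge f(\rho)-T_f(\rho\,|\,\e)-2g(\e)-2\e\ln(512/\e).
$$
Every $\tau\in\mathcal{T}(\rho\,|\,\e)$ is diagonal. Apply (\ref{test}) with $\varrho=\rho$ and with a product basis state as $\gamma$. Then $f(\gamma)=0$ and the state $\sigma$ in (\ref{test}) is classical. Hence
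$$
L^{\rm cl}_f(\bar p\,|\,\e)\le f(\rho)-T_f(\rho\,|\,\e)+2h_2(\min\{\e,\tfrac12\}).
$$
Subtracting the two estimates completes the proof.
\end{proof}

\end{document}
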